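\documentclass[onecolumn,journal,letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath,theorem}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\until}[1]{\{1,\dots,#1\}}
\newcommand{\cand}[1]{B^{[#1]}}
\newcommand{\pool}[1]{S^{[#1]}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
{\theorembodyfont{\rmfamily}
\newtheorem{remark}[theorem]{Remark}}
\newcommand{\remend}{\unskip\hfill$\square$}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\begin{document}

\title{Correctness of Constraints Consensus via a Maximal Set:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Constraints consensus is a distributed algorithm for abstract optimization
  in which each node holds one constraint and exchanges candidate bases with
  its neighbors. Notarstefano and Bullo showed that it finds a solution in
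  finite time on every jointly strongly connected network. We give a short
  proof of their theorem directly from the axioms. Take a candidate of largest
  value in the whole execution and enlarge it to a maximal set of the same
  value. As that value spreads, the maximal set is seen to contain the
  constraint of every node reached. It is therefore the entire constraint set,
  and the value is optimal.
\end{abstract}

\section{Introduction}
This paper concerns the correctness of the constraints consensus algorithm of
Notarstefano and Bullo~\cite{NB}. The algorithm addresses abstract optimization
programs, also called LP-type problems~\cite{SW,MSW}, whose constraints are
scattered over a network. Linear programming and the smallest enclosing ball
problem are standard examples. The main theorem of~\cite{NB}, Theorem~IV.4
there, states that every node obtains an optimal basis in finite time, even
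when the links are directed and time-dependent. The difficulty is that a node
may discard a constraint that is needed later, so individual constraints do
not simply spread through the network.

Earlier work related to ours falls into three groups. First, there are the
existing correctness proofs. The proof in~\cite{NB} waits until all nodes have
stabilized and compares their limit values along time-dependent paths. It then
shows, by induction over connected subgraphs, that the union of the limit bases
has the common value. A lemma with its own induction is used both in that step
and to identify the common value with the optimum. Carlone et al.~\cite{CSBC}
adapt this proof to convex programs, and related algorithms are analyzed
in~\cite{BNA,CNB}. For linear programs, the tutorial~\cite[Lemmas~29 and~30,
Theorem~31]{NNC} proceeds in three stages: local convergence, agreement on a
point, and optimality of that point. An abstract program does not come with
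such a point, and unrelated sets of constraints may share a value.

A second group studies the structure of abstract programs. G\"artner et
al.~\cite[Lemmas~11 and~12]{GMRS} show that adding non-violating constraints
preserves the value of a set, and that nested sets of equal value have the same
violators. Kempner and Levit~\cite{KL} view the set of non-violators as a weak
closure. The maximal set used below is such a closure, and our
observation~\eqref{eq:key} is a form of these known facts. Applying locality at
a maximal set, in place of an induction, is also a known device; see the proof
of~\cite[Lemma~2]{HSS}.

Third, following the largest value through a network is the idea behind the
FloodMax algorithm~\cite{Lynch}. For abstract programs, the closest use we know
is the termination test of Hinnenthal, Scheideler and
Struijs~\cite[Lemma~12]{HSS}. There a basis of largest value is forwarded
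unchanged, and each node checks it against its own constraints. In constraints
consensus, by contrast, the basis may be replaced at every hop.

The contribution of this paper is a proof of the theorem of~\cite{NB}, under
the original hypotheses, that merges convergence, agreement and optimality into
one step. We identify a property of candidate bases that survives every local
computation and passes along every edge. Once all nodes have it, the theorem
follows. The proof invokes locality once and quotes no other result. It needs
no limit bases, no comparison of limit values, no union of all the bases, and
no lemma on violated constraints. The same argument gives the halting condition
of~\cite{NB}.

\subsubsection*{Paper organization}
Sections~\ref{sec:abstract} and~\ref{sec:network} recall the definitions.
Section~\ref{sec:distributed} contains the algorithm, the theorem and its
proof. Section~\ref{sec:conclusions} concludes.

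\subsubsection*{Notation}
Time ranges over the non-negative integers. The words \emph{minimal} and
\emph{maximal}, applied to sets, refer to inclusion.

\section{Abstract optimization}
\label{sec:abstract}
We work with the axioms in the form used in~\cite{NB}. Let $H$ be a finite set
of \emph{constraints}. Let $\phi$ assign to each subset of $H$ a \emph{value}
in a linearly ordered set with least element $-\infty$. Values above $-\infty$
are called \emph{finite}.\footnote{Some examples reserve a top value $+\infty$
for infeasible sets. The axioms and the proof treat it like any other value
above $-\infty$. The limit in Theorem~\ref{thm:main} is $\phi(H)$, so it is
below $+\infty$ exactly when the program is feasible.} The pair $(H,\phi)$ is
an \emph{abstract optimization program} when, for all
$F\subseteq G\subseteq H$ and $h\in H$, it satisfies
\begin{enumerate}
\item \emph{Monotonicity}: $\phi(F)\le\phi(G)$; and
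\item \emph{Locality}: if $-\infty<\phi(F)=\phi(G)<\phi(G\cup\{h\})$, then
  $\phi(F)<\phi(F\cup\{h\})$.
\end{enumerate}
A \emph{basis} of a set $G$ of finite value is a minimal subset of $G$ with
value $\phi(G)$. A \emph{solution} is a minimal subset of $H$ with value
$\phi(H)$. Bases need not be unique or of equal size.

\section{Network models}
\label{sec:network}
A \emph{network} $\GG$ is a sequence of digraphs $\GG(t)=(\until{n},E(t))$. An
edge $(j,i)\in E(t)$ means that $i$ receives the message of $j$ in round $t$;
we then call $j$ an \emph{in-neighbor} of $i$ in that round. The network is
\emph{jointly strongly connected} if $\bigcup_{\tau\ge t}\GG(\tau)$ is strongly
connected for every $t$. In such a network, for every $t$, each nonempty proper
subset of the nodes has an edge leaving it in some round $\tau\ge t$. No bound
on $\tau-t$ is assumed.

\section{Distributed abstract optimization}
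\label{sec:distributed}
This section restates the problem and the algorithm of~\cite{NB} and then
gives the new proof.

\subsection{Problem statement}
A \emph{distributed abstract program} $(\GG,(H,\phi))$ pairs a network on $n$
nodes with an abstract optimization program on $H=\{h_1,\dots,h_n\}$. Node $i$
owns the constraint $h_i$. The goal is for every node to hold a solution of
$(H,\phi)$.

\subsection{Constraints consensus algorithm}
Node $i$ stores a \emph{candidate} $\cand{i}(t)\subseteq H$. The usual initial
candidate is $\{h_i\}$, but we allow any subset of $H$.
\begin{quote}
  \emph{Constraints Consensus Algorithm}~\cite{NB}: In round $t$, node $i$
  collects the candidates of its in-neighbors, forms the \emph{pool}
  \begin{equation}
    \label{eq:pool}
    \pool{i}(t)=\{h_i\}\cup\cand{i}(t)\cup
    \bigcup_{j:\,(j,i)\in E(t)}\cand{j}(t),
  \end{equation}
  and takes any basis of this pool as its next candidate $\cand{i}(t+1)$.
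\end{quote}
A pool of value $-\infty$ has no basis, and the node may then keep any subset
of it. In either case,
\begin{equation}
  \label{eq:update}
  \cand{i}(t+1)\subseteq\pool{i}(t)
  \qquad\text{and}\qquad
  \phi\big(\cand{i}(t+1)\big)=\phi\big(\pool{i}(t)\big).
\end{equation}
In~\cite{NB}, candidates are padded with repeated constraints to a fixed
length. Repetitions do not affect values, and we omit them.

\subsection{Algorithm analysis}
We prove correctness first and then turn to halting.

\begin{theorem}[Correctness of constraints consensus~\cite{NB}]
  \label{thm:main}
  Run the algorithm on a distributed abstract program $(\GG,(H,\phi))$ with
  $\GG$ jointly strongly connected. Suppose that at least one initial
  candidate has finite value. Then, at every node $i$,
  \begin{enumerate}
  \item\label{it:value} the value $\phi(\cand{i}(t))$ never decreases, and from
    some time on it is constant and finite;
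  \item\label{it:solution} from some time on, $\cand{i}(t)$ is a solution of
    $(H,\phi)$; and
  \item\label{it:unique} if $H$ has a unique basis $B_H$, then
    $\cand{i}(t)=B_H$ from some time on.
  \end{enumerate}
\end{theorem}

\begin{IEEEproof}
  Since $H$ is finite, there is a largest value $c$ among all candidates at all
  times, say $c=\phi(\cand{r}(s))$. By hypothesis $c>-\infty$, and
  by~\eqref{eq:update} every pool has value at most $c$. Enlarge $\cand{r}(s)$
  to a maximal set $M\subseteq H$ of value $c$. Call a set \emph{full} if it is
  contained in $M$ and has value $c$. We claim that
  \begin{equation}
    \label{eq:key}
    \text{if $S\subseteq H$ contains a full set $F$ and $\phi(S)\le c$, then
      $S$ is full.}
  \end{equation}
  Indeed, $\phi(S)=c$ by monotonicity. If there were an $h\in S\setminus M$,
  maximality would give $\phi(M\cup\{h\})>c$. Locality applied to
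  $F\subseteq M$ would then give $c<\phi(F\cup\{h\})\le\phi(S)$, a
  contradiction.

  Let $I(t)$ be the set of nodes whose candidate at time $t$ is full, so that
  $r\in I(s)$. If $i$ belongs to $I(t)$ or has an in-neighbor in $I(t)$ in
  round $t$, then $\pool{i}(t)$ is full by~\eqref{eq:key}, and $i\in I(t+1)$
  by~\eqref{eq:update}. Thus $I(t)$ never shrinks, and it grows whenever an
  edge of $E(t)$ leaves it. By joint strong connectivity, it contains all nodes
  from some time $T$ on. From then on every pool is full. Hence
  $h_i\in\pool{i}(T)\subseteq M$ for every $i$, so $M=H$ and $c=\phi(H)$.

  After time $T$, each candidate is a basis of a pool of value $\phi(H)$, and
  is therefore a solution. This proves \ref{it:solution}, \ref{it:unique} and
  the second part of~\ref{it:value}. The first part follows from
  $\cand{i}(t)\subseteq\pool{i}(t)$, monotonicity and~\eqref{eq:update}.
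\end{IEEEproof}

\begin{remark}[Constant candidates]
  The proof allows any choice among the bases of a pool. After time $T$, each
  candidate is itself a basis of the node's pool. So if the local solver keeps
  the current candidate whenever possible, as the solver in~\cite{NB} does,
  then the candidates also stop changing. \remend
\end{remark}

\begin{remark}[Cycling and multi-round variants]
  Two variants of the algorithm appear in~\cite{NB}. In the cycling variant, a
  node reads its in-neighbors in rotation. As noted there, this is the
  algorithm above on a time-dependent digraph, so the theorem applies. In the
  multi-round variant, a local computation may last any finite number of
  rounds, and each pool uses the latest candidate received from each sender.
  Every pool still passes its value to a candidate, so~\eqref{eq:key} applies
  to all pools, and a full candidate is only ever replaced by a full one. Once
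  a full candidate has crossed an edge $(j,i)$, every pool that $i$ forms
  afterwards is full. Hence $i$ eventually joins $I(t)$, and the proof
  concludes as before. \remend
\end{remark}

On a fixed digraph, fullness advances by one edge per round. This recovers the
halting condition of~\cite{NB}.

\begin{corollary}[Halting condition]
  Let $\GG$ be time-independent and strongly connected, with diameter $D\ge1$.
  If $\phi(\cand{r}(s))=\phi(\cand{r}(s+2D))>-\infty$ for some node $r$ and
  time $s$, then all candidates are solutions from time $s+D$ on. In
  particular, node $r$ may halt at time $s+2D$.
\end{corollary}

\begin{IEEEproof}
  Put $c=\phi(\cand{r}(s))$. By~\eqref{eq:pool} and~\eqref{eq:update}, values
  do not decrease from one round to the next, either at a node or along an
  edge. Every node has a path of length at most $D$ to $r$, so all candidates
  up to time $s+D$ have value at most $c$. The same then holds for all pools up
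  to round $s+D-1$.

  Define $M$, full sets and $I(t)$ from $\cand{r}(s)$ as before. The proof
  of~\eqref{eq:key} used only $c>-\infty$ and the maximality of $M$, so it
  applies to these pools. For $k=1,\dots,D$ in turn, every node within distance
  $k$ from $r$ therefore has a full pool in round $s+k-1$ and belongs to
  $I(s+k)$. Taking $k=D$ gives $M=H$. By monotonicity, all pools from round
  $s+D-1$ on have value $\phi(H)$, and their bases are solutions.
\end{IEEEproof}

\section{Conclusions}
\label{sec:conclusions}
We have derived the correctness of constraints consensus from one invariant.
Individual constraints can be dropped, but the property of being a full set is
never lost and spreads along every edge. The argument gives no useful bound on
the time at which the largest value first appears. It therefore does not
address the conjecture of~\cite{NB} that the average completion time is linear
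in the diameter.

\end{document}
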